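\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\A}{{\mathcal{A}}}
\newcommand{\CC}{{\mathcal{C}}}
\newcommand{\G}{{\mathcal{G}}}
\newcommand{\RR}{{\mathcal{R}}}
\newcommand{\TT}{{\mathcal{T}}}
\newcommand{\V}{{\mathcal{V}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\Bf}{{\mathfrak{B}}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hspace*{1cm}\hspace*{\fill}$\square$\par\vspace{1ex}}
\newcommand{\result}[2]{\par\vspace{1ex}\noindent\textbf{#1} (\textbf{#2}).\ }
\newcommand{\example}[2]{\par\vspace{1ex}\noindent\textbf{Example #1} (#2).\ }
\newcommand{\pf}{\par\vspace{1ex}\noindent\textsc{Proof}:\ }

\begin{document}

\title{Codes on Graphs: Controllability and the Limits of Sum-Product Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
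This paper proves a lower bound on the complexity of sum-product decoding that applies to linear and finite abelian group realizations on arbitrary graphs, with arbitrary state variables, under any schedule, and for any number of iterations. Let a realization have size $M$ and $u$ redundant constraints, so that it is controllable precisely when $u=0$. If sum-product decoding lowers the symbol error probability of a $q$-ary symmetric channel from $\eps$ to less than $\eps/2$, then $(u+1)\ln M > \eps d^\perp/200$, where $d^\perp$ is the dual distance of the code. A similar inequality holds for every generalized Hamming weight of the dual code. For fixed $\eps$, a controllable realization that decodes this well must thus have size exponential in $d^\perp$, which is best possible up to the constant in the exponent. For random linear, Reed-Solomon and Reed-Muller codes of length $n$ and rate bounded away from 0 and 1, a polynomial-size realization that decodes this well must have at least $n^{1-o(1)}$ redundant constraints. Related bounds are proved for the Gaussian channel.
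\end{abstract}

\section{Introduction}

Iterative decoding of codes defined by local constraints goes back to Gallager \cite{G63} and Tanner \cite{T81}. Wiberg \cite{W96} enlarged the framework by admitting state variables, which are not transmitted, and Forney \cite{F01} supplied a normal form and a duality theory for the resulting realizations. Once state variables are allowed, a single code has infinitely many realizations, and the sum-product algorithm may behave quite differently on each of them.

It has therefore long been hoped that the classical algebraic codes could be decoded iteratively, if only the right realization were found. The candidates have included cyclic realizations of Reed-Muller codes \cite{F01}, parity-check matrices with auxiliary variables \cite{YCF02}, models found by heuristic search \cite{HC08}, and parity-check matrices adapted to the received word \cite{JN06}.

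The structure theory of Forney and Gluesing-Luerssen \cite{FGL13} and of Forney \cite{F14} suggests where to look. A linear realization can be made smaller unless it is trim, proper, observable and controllable, where \emph{controllable} means that its constraints are independent. Of these four properties, controllability is the one whose value for decoding was left in doubt. Forney \cite[Section 4.3]{F14} asks whether it is always an advantage, and suggests that a small amount of uncontrollability might sometimes help.

The published lower bounds that we know of are of two kinds. The first kind shows that a good code has no small realization on a graph with no cycles, with few cycles, or with small treewidth \cite{LV95, ETV99, HC08, K09}. No such bound can hold on all graphs, since every linear code of length $n$ has a controllable realization with $O(n^2)$ edges, given by a full-rank parity-check matrix. The second kind concerns parity-check realizations without auxiliary variables. Heavy checks are known to be bad for iterative and linear programming decoding \cite{SV04, VK06}, and there are limits to what redundant checks can repair \cite{SV06, ZSF12}. These arguments do not cover general realizations, in which state variables can reduce the degree of every constraint to 3.

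In this paper we obtain a bound that allows any graph and any state variables. It depends on only two parameters of the realization. The \emph{size} $M$ is, up to a factor of 6, the number of constraints times the largest alphabet size, after all constraints have been reduced to degree at most 3. The \emph{uncontrollability} $u$ counts the dependencies among the constraints. (Precise definitions are in Section \ref{S2}.) On a $q$-ary symmetric channel with error probability $\eps$, our results are as follows.
\begin{itemize}
\item (\textbf{Controllable realizations}) If $u=0$ and $\ln M \le \eps d^\perp/100$, where $d^\perp$ is the dual distance, then the sum-product decoder returns the received word unchanged. This holds for every received word, every schedule and every number of iterations. It applies in particular to minimal linear realizations on any graph.
\item (\textbf{General realizations}) If the sum-product decoder has symbol error probability less than $\eps/2$, then the generalized Hamming weights of the dual code satisfy
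$$ d_j^\perp < \frac{200}{\eps}\,(u+j)\ln M \qquad \mbox{for all } j.$$
\end{itemize}
Thus, for fixed $\eps$, a code that can be decoded on a controllable realization of polynomial size has $d_j^\perp = O(j\log n)$, just as if it were defined by parity checks of logarithmic weight. For a code whose dual distance is proportional to $n$, a small amount of uncontrollability does not help either: polynomial size requires $u = \Omega(n/\log n)$.

It is easy to believe that the first messages to carry any information about a code of large dual distance are exponentially weak. The difficulty is that a graph with cycles may amplify weak messages. Most of the paper is devoted to showing that such amplification requires dependent constraints, and that each dependency affects only a few symbols.

In Section \ref{S2}, we review realizations and the sum-product algorithm in its Fourier-transformed form \cite{HR76, F01}.

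In Section \ref{S3}, we show that after a small set of symbols has been set aside, every realization satisfies a counting condition that we call leanness. Unlike controllability, leanness is inherited by finite graph covers. The excess function used here, and the supermodularity argument for covers, are due to Friedman \cite{Fr15}, who developed them for sheaves of vector spaces in his proof of the Hanna Neumann conjecture.

In Sections \ref{S4} and \ref{S5}, we study the finite dual configurations on the computation tree, which are dual counterparts of Wiberg's deviations \cite{W96}. We show that a weak message can be fed along only polynomially many paths of low weight.

In Section \ref{S6}, we use this count to bound all messages. The idea of stopping a derivation at an intermediate weight is borrowed from proof complexity \cite{BW01}. Section \ref{S7} gives the consequences for symmetric and Gaussian channels, with examples.

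\section{Realizations and sum-product decoding}\label{S2}

In this section we fix our terminology, which mostly follows \cite{F14}, and define the parameters $u$, $d_j^\perp$ and $M$.

\subsection{Realizations}

All alphabets and codes are finite abelian groups, written additively; linear codes over finite fields are a special case. The \emph{composition length} $\lambda(H)$ of a group $H$ is the number of prime factors of $|H|$, counted with multiplicity. Thus $\lambda(H) = \lambda(H') + \lambda(H/H')$ for $H' \subseteq H$, and over a prime field $\lambda$ is the dimension. The character group of $\V$ is $\hat\V$. We write it additively too, and denote by $\chi(x)$ the complex value of $\chi \in \hat\V$ at $x \in \V$.

A (normal) \emph{realization} $\RR$ is defined on a finite connected graph, with parallel edges allowed but no loops. Each \emph{state edge} joins two \emph{constraints}, and each of $n$ \emph{symbol edges} is attached to one constraint. Every edge $e$ has an alphabet $\V_e$, and the symbol alphabets $\A_1, \ldots, \A_n$ are nontrivial. Every constraint $i$ has a code $\CC_i \subseteq \prod_{e \ni i} \V_e$. The \emph{behavior} $\Bf$ is the group of assignments of values to all edges that satisfy all constraints, and the code $\CC$ realized by $\RR$ is the projection of $\Bf$ on the symbols. We assume that $\CC^\perp \ne \{0\}$.

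A \emph{check} at constraint $i$ is an element $h = (h_e)$ of $\CC_i^\perp \subseteq \prod_{e \ni i}\hat\V_e$. It will be convenient to put a new vertex, called a \emph{terminal}, at the free end of each symbol edge, and to regard every character of that edge as a check at the terminal. We denote the resulting graph by $\G$.

\subsection{Uncontrollability and dual weights}

A \emph{dual configuration} is a choice of one check at each constraint such that the two components on each state edge sum to zero. By normal realization duality \cite{F01, F14}, the symbol parts of the dual configurations are the words of $\CC^\perp$.

We define the \emph{uncontrollability} $u$ of $\RR$ as the composition length of the group of dual configurations whose symbol part is zero. Thus $\RR$ is controllable in the sense of \cite{FGL13, F14} if and only if $u=0$. The controllability test of \cite[Section 4.3]{F14} gives the formula
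$$ u = \lambda(\Bf) + \sum_{\mathrm{state\ edges}\ e} \lambda(\V_e) - \sum_i \lambda(\CC_i).$$
For a realization given by a binary parity-check matrix, with or without columns for auxiliary variables, $u$ is the number of rows minus the rank. A minimal linear realization has $u=0$ \cite{FGL13}.

For $1 \le j \le \lambda(\CC^\perp)$, let $d_j^\perp$ be the least size of a set $T$ of symbols such that the words of $\CC^\perp$ supported on $T$ form a group of composition length at least $j$. Then $d_1^\perp = d^\perp$ is the dual distance. Over a prime field, the $d_j^\perp$ are the generalized Hamming weights \cite{We91} of $\CC^\perp$.

\subsection{The sum-product algorithm}

A \emph{message} on a directed edge $e$ is a probability distribution $\mu_e$ on $\V_e$. Its Fourier coefficients are $m_e(\chi) = \sum_x \mu_e(x)\chi(x)$, and its \emph{bias} is $\max_{\chi \ne 0}|m_e(\chi)|$. A binary message with log-likelihood ratio $L$ has bias $\tanh(|L|/2)$. By Fourier inversion, a message $\mu$ of bias $\beta$ on an alphabet of size $q$ satisfies
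\begin{equation}\label{inv}
|q\mu(x) - 1| \le q\beta \qquad \mbox{for all } x.
\end{equation}

The \emph{channel message} leaving terminal $k$ is the normalized likelihood function of symbol $k$. All other messages are initially uniform. An \emph{update} of an edge $e$ that leaves constraint $i$ replaces $\mu_e$ by the normalization of
\begin{equation}\label{sp}
x \mapsto \sum_{c \in \CC_i:\, c_e = x}\ \prod_{f \ne e} \mu_f(c_f),
\end{equation}
where $f$ runs over the other edges at $i$, directed toward $i$. We assume that some codeword has positive likelihood, so that normalization is always possible. Expanding the indicator function of $\CC_i$ in characters shows that the Fourier transform of (\ref{sp}) is a positive multiple of
\begin{equation}\label{spf}
\chi \mapsto \sum_{h \in \CC_i^\perp:\, h_e = \chi}\ \prod_{f \ne e} m_f(-h_f).
\end{equation}

A \emph{schedule} is any finite sequence of updates, serial or parallel. It may depend on the received word, and an update may use old values of the incoming messages. The message that enters terminal $k$ is its \emph{extrinsic message}. The decoder's decision on symbol $k$ maximizes the product of the channel message and the extrinsic message.

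\subsection{Cubic realizations and size}\label{size}

A realization is \emph{cubic} if every constraint has degree at most 3, counting symbol edges. If a cubic realization has $N$ constraints and largest alphabet size $Q$, then we define its \emph{size} as
$$ M = 6NQ.$$
Since $\G$ has at most $3N$ edges, there are at most $M$ pairs consisting of a directed edge and a character of its alphabet.

As in \cite{F03}, any realization may be made cubic; we simply replace each constraint of degree greater than 3 by a minimal trellis for its code. An update at the old constraint is then a sequence of updates along the trellis. The uncontrollability does not increase. Indeed, a dual configuration of the new realization restricts to one of the old, and it is determined by this restriction, because the dual of a minimal trellis is proper.

We define the size of a general realization as the size of such a cubic refinement, and from now on consider only cubic realizations. The new alphabets have size at most $\max_i |\CC_i|$. For equality and zero-sum constraints they are no larger than the old alphabets, so a realization with $E$ edges that is built from binary constraints of these two kinds has size $O(E)$.

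\section{Excess and lean realizations}\label{S3}

In this section we convert a bound on $u$ into a counting condition, and show that this condition passes to finite covers.

\subsection{Excess}

A \emph{family} $K$ consists of a subgroup $K_e \subseteq \hat\V_e$ for every edge $e$ of $\G$. Its \emph{support} $\supp K$ is the set of symbols $k$ with $K_k \ne \{0\}$. For a vertex $v$, let $X_v(K)$ be the group of checks at $v$ whose components all lie in $K$. Following Friedman \cite{Fr15}, we define the \emph{excess}
$$ \ex(K) = \sum_v \lambda(X_v(K)) - \sum_e \lambda(K_e).$$
One may think of $K$ as a set of quantities, and of $\ex(K)$ as the number of local equations among them minus the number of unknowns. The term of a terminal cancels that of its edge, so the sums may equally be taken over constraints and state edges only.

\result{Lemma}{excess bound} If $|\supp K| < d_j^\perp$, then $\ex(K) \le u+j-1$.

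\pf Map $\prod_i X_i(K)$ to the product of the groups $K_e$ over the state edges, by adding the two components on each edge. The kernel has composition length at least $\ex(K)$, and consists of dual configurations with symbol part supported on $\supp K$. These symbol parts form a group of composition length at most $j-1$, and the configurations with zero symbol part form one of composition length at most $u$. \qed

\subsection{Restriction to a lean realization}

For an integer $b \ge 1$, a realization will be called \emph{$b$-lean} if:
\begin{itemize}
\item[(L1)] every family with fewer than $b$ symbols in its support has excess at most 0;
\item[(L2)] every nonzero family with empty support has negative excess.
\end{itemize}

Given a family $K$, the \emph{restricted realization} $\RR^K$ has the same graph as $\RR$, with alphabets $K_e^\perp \subseteq \V_e$ and constraint codes $\CC_i^K = \CC_i \cap \prod_e K_e^\perp$. (Here we allow trivial symbol alphabets.) Its character groups are $\hat\V_e/K_e$. By sum/intersection duality, its checks at $i$ are the images of the checks of $\RR$, and form a group isomorphic to $\CC_i^\perp/X_i(K)$. The families of $\RR^K$ are the quotients $K'/K$ with $K' \supseteq K$, and $X_i(K'/K) \cong X_i(K')/X_i(K)$. Therefore
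\begin{equation}\label{quot}
\ex(K'/K) = \ex(K') - \ex(K).
\end{equation}

\result{Theorem}{lean restriction} Let $Z_0$ be a set of symbols such that $|Z_0| + b(u+j) \le d_j^\perp$. Then there is a family $K$ whose support $Z$ contains $Z_0$, such that $|Z| \le |Z_0| + b(u+j-1)$, $K_k = \hat\A_k$ for all $k \in Z$, and $\RR^K$ is $b$-lean.

\pf Call a family $K$ admissible if
$$ Z_0 \subseteq \supp K, \qquad |\supp K| < d_j^\perp, \qquad |\supp K| \le |Z_0| + b \ex(K).$$
The family that equals $\hat\A_k$ for $k \in Z_0$ and is zero elsewhere has nonnegative excess, so it is admissible. Among the admissible families of greatest excess, let $K$ be maximal under inclusion. The excess bound gives the stated bound on $|Z|$.

Let $K' \supseteq K$ have fewer than $b$ additional symbols in its support. Then $|\supp K'| < |Z_0| + b(u+j) \le d_j^\perp$. If $\ex(K') \ge \ex(K)+1$, then $K'$ would be admissible, contrary to the choice of $K$. By (\ref{quot}), this proves (L1).

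Next let $K'$ strictly contain $K$ and have the same support. If $\ex(K') \ge \ex(K)$, then $K'$ would again be admissible, contrary to the choice of $K$. This proves (L2). It also shows that $K_k = \hat\A_k$ for $k \in Z$, since enlarging the group on a symbol edge cannot decrease the excess. \qed

\subsection{Finite covers}

Each vertex and edge of a cover of $\G$ inherits the checks or the alphabet of its image. Families and excess are thus defined on every finite cover. The support of a family on a cover is the set of symbols $k$ such that the family is nonzero on some edge above symbol edge $k$. Pulling a family back along a covering map multiplies its excess by the degree of the map.

\result{Lemma}{lean covers} If a realization is $b$-lean, then (L1) and (L2) hold on every finite connected cover of $\G$.

\pf We follow \cite[Chapter 1]{Fr15}. Every finite connected cover lies below a finite regular (Galois) cover, so by pulling back we may assume that the cover is regular. For any two families we have $X_v(K \cap K') = X_v(K) \cap X_v(K')$ and $X_v(K+K') \supseteq X_v(K) + X_v(K')$, whence
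$$ \ex(K+K') + \ex(K \cap K') \ge \ex(K) + \ex(K').$$
Fix a set $T$ of fewer than $b$ symbols, and maximize the excess over the families on the cover with support in $T$. By this inequality the sum of two maximizers is a maximizer, so there is a largest maximizer. It is invariant under deck transformations, and is therefore the pullback of a family $K$ on $\G$. Since $\ex(K) \le 0$, the maximum is 0, which proves (L1). If $T$ is empty, then $\ex(K)=0$ forces $K=0$. The zero family is then the only maximizer, which proves (L2). \qed

We will use this lemma together with a standard fact \cite{St83}: a finite connected graph with a locally injective map to $\G$ is a subgraph of a finite connected cover of $\G$. (Add vertices until all fibers have equal size, extend the partial matching above each edge to a perfect matching, and take the relevant component.)

\section{Chains on the universal cover}\label{S4}

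Throughout Sections \ref{S4} and \ref{S5}, we fix an integer $w \ge 1$ with $10w \le n$, and a $10w$-lean cubic realization with $N$ constraints and alphabet sizes at most $Q$. With $M = 6NQ$ and $n \le 3N$, we have
\begin{equation}\label{wQ}
wQ \le M/20.
\end{equation}

Let $\TT$ be the universal cover of $\G$. It is a tree, and its group $\Pi$ of deck transformations is a free group that acts freely on its vertices and edges. We recall that two noncommuting elements of a free group freely generate a free group of rank 2, that an abelian subgroup is cyclic, and that if $g \ne 1$, then $g^s$ moves every vertex of $\TT$ by a distance of at least $|s|$ \cite{Se80}.

\subsection{Chains and boundaries}

A \emph{chain} $c$ assigns a check $c^v$ to every vertex $v$ of $\TT$, with only finitely many nonzero. Its \emph{boundary} $\partial c$ assigns to each edge $e = \{v,v'\}$ the character $c^v_e + c^{v'}_e$. We write $[\chi,e]$ for the assignment that is $\chi$ on $e$ and zero elsewhere.

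The \emph{weight} of a chain is the number of terminals of $\TT$ at which it is nonzero. If all these terminals lie above a set $T$ of symbols, then we call $c$ a \emph{$T$-chain}, and $\partial c$ a \emph{$T$-boundary}. The $T$-chains and the $T$-boundaries form $\Pi$-invariant groups. For a directed edge $e$ of $\TT$, the \emph{branch} $B_e$ is the component of $\TT - e$ that contains the tail of $e$.

\result{Lemma}{trimness} (a) A nonzero check at a constraint has at least two nonzero components. Hence at most $Q$ checks at a constraint have a prescribed component on a given edge.

(b) If a chain is nonzero on $B_e$ and its boundary vanishes on the edges inside $B_e$, then it is nonzero at some terminal of $B_e$.

\pf (a) Suppose that $h_e$ is the only nonzero component of $h$, and consider the family that is $\langle h_e \rangle$ on $e$ and zero elsewhere. If $e$ is a state edge, then its excess is nonnegative, contrary to (L2). If $e$ is a symbol edge, then its excess is positive, contrary to (L1). So a check is determined by all but one of its components, of which there are at most three.

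(b) Take a vertex of $B_e$ with a nonzero check, as far from $e$ as possible. If it were a constraint, then by (a) its check would be nonzero on an edge leading away from $e$, and the next vertex would have a nonzero check too. \qed

\result{Lemma}{uniqueness} If $|T| < 10w$, then a $T$-chain with zero boundary is zero. In particular, two chains with the same boundary are equal if their weights sum to less than $10w$.

\pf Suppose that $c \ne 0$ is a $T$-chain with $\partial c = 0$. Replacing $c$ by a multiple, we may assume that it has prime order. The vertices with nonzero checks and the edges with nonzero components form a finite forest. Let $\Gamma$ be one of its trees, and embed $\Gamma$ in a finite cover of $\G$. Define a family $Y$ on this cover by $Y_e = \langle c^v_e \rangle$ on the edges of $\Gamma$, and $Y_e = \{0\}$ elsewhere. Each edge of $\Gamma$ contributes $-1$ to $\ex(Y)$, and each vertex at least $+1$. Since $\Gamma$ is a tree, $\ex(Y) \ge 1$. But $\supp Y \subseteq T$, which contradicts the lean covers lemma. \qed

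\subsection{Symmetries}

Amplification requires a character to be reproduced along cycles of $\G$, and on $\TT$ such cycles appear as symmetries. The next theorem rules out two independent cycles, unless the character is already determined by the symbols involved.

\result{Theorem}{cyclic stabilizers} Let $|T| < 10w-1$, and suppose that $z = [\chi,e]$ is not a $T$-boundary. Then the group of all $g \in \Pi$ such that $gz - z$ is a $T$-boundary is abelian. If $T$ is empty, then this group is trivial.

\pf For each edge $f$ of $\TT$, let $K_f$ be the group of all $\psi$ such that $[\psi,f]$ is a $T$-boundary. These groups are $\Pi$-invariant, so they define a family $K$ on $\G$. Its support lies in $T$. Indeed, a nonzero $\psi \in K_k$ with $k \notin T$ could be cancelled at a terminal above $k$, giving a nonzero $(T \cup \{k\})$-chain with zero boundary.

We first show that $\ex(K) \ge 0$. Let $c$ be a $T$-chain with $\partial c = [\psi,f]$. If $f'$ is any edge, and $v$ is an end of $f'$ whose side of $\TT - f'$ does not contain the edge $f$, then the restriction of $c$ to that side has boundary $[c^v_{f'},f']$. For $f'=f$ this applies to both ends, and for $f' \ne f$ the components at the two ends are negatives of each other. Hence all components of $c$ lie in $K$. Summing $c$ over the fibers of $\TT \to \G$ gives an element of $\prod_v X_v(K)$ whose boundary on $\G$ is $\psi$ on the image of $f$ and zero elsewhere. Thus the boundary map $\prod_v X_v(K) \to \prod_f K_f$ on $\G$ is onto, and $\ex(K) \ge 0$.

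Now suppose that the theorem fails. Then the group in question contains a free subgroup $\Lambda$ of rank $\rho$, where either $\rho=2$, or $\rho=1$ and $T$ is empty. Write $\equiv$ for congruence modulo $T$-boundaries, let $a > 1$ be the order of $z$ modulo $T$-boundaries, and let $\kappa = \lambda(\Z/a\Z) \ge 1$. Let $\TT'$ be the smallest subtree of $\TT$ that contains all edges $ge$ with $g \in \Lambda$. We make two observations.

(i) For each edge $f$ of $\TT'$ there is a character $\chi_f$ with $[\chi_f,f] \equiv z$. This is clear if $f = ge$. Otherwise $f$ separates two edges $ge$ and $g'e$, and we restrict a $T$-chain with boundary $gz - g'z$ to one side of $f$. The character $\chi_f$ is unique modulo $K_f$, and has order $a$ modulo $K_f$. Its class is unchanged when $f$ is translated by $\Lambda$.

(ii) If two edges $f,f'$ of $\TT'$ meet at $v$, then there is a check at $v$ whose components, modulo $K$, are $\chi_f$ on $f$, $-\chi_{f'}$ on $f'$, and zero on the third edge, if there is one. To see this, take a $T$-chain $c$ with boundary $[\chi_f,f] - [\chi_{f'},f']$. Restricting $c$ to each component of $\TT - v$ shows that the check at each neighbor of $v$ has its component toward $v$ in $K$. So $c^v$ is the required check.

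Since $\Lambda$ is finitely generated, $\TT'/\Lambda$ is a finite connected graph, with cyclomatic number $\rho$ and a locally injective map to $\G$. Let $\Gamma = (V,E)$ be its 2-core, obtained by repeatedly deleting leaves. Then $|E| - |V| = \rho-1$, and $\Gamma$ contains no symbol edge. Embed $\Gamma$ in a finite cover of $\G$, pull $K$ back to this cover, and enlarge it to a family $Y$ by setting $Y_f = K_f + \langle \chi_f \rangle$ on the edges of $\Gamma$.

By (i), each edge of $\Gamma$ lowers the excess by $\kappa$. At a vertex $v$ of degree $\delta_v$ in $\Gamma$, the group $X_v(Y)/X_v(K)$ embeds in $(\Z/a\Z)^{\delta_v}$, and by (ii) its image contains all vectors with zero sum. So $v$ raises the excess by at least $(\delta_v-1)\kappa$. Since the pullback of $K$ has nonnegative excess,
$$ \ex(Y) \ge \kappa\Big(\sum_{v \in V}(\delta_v - 1) - |E|\Big) = \kappa(|E|-|V|) = \kappa(\rho-1).$$
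Also $Y \ne 0$ and $\supp Y \subseteq T$. On the cover, this contradicts (L1) if $\rho=2$, and (L2) if $\rho=1$ and $T$ is empty. \qed

A \emph{pair} $(e,\chi)$ consists of a directed edge of $\TT$ and a character of its alphabet. Its \emph{type} is its image in $\G$, so there are at most $M$ types. Suppose that $e$ leaves a constraint $v$. A \emph{check for} $(e,\chi)$ is a check $h$ at $v$ with $h_e = \chi$. Its \emph{inputs} are the pairs $(f,-h_f)$, where $f$ runs over the (at most two) other edges at $v$, directed toward $v$; compare (\ref{spf}).

A \emph{run} is a sequence of pairs with nonzero characters, in which each pair after the first is the only input with nonzero character of some check for the preceding pair.

\result{Corollary}{runs} A run has at most $M$ pairs.

\pf All pairs $(e,\chi)$ of a run give the same class $[\chi,e]$ modulo $\emptyset$-boundaries, and this class is nonzero by part (b) of the trimness lemma. Their edges are distinct. Two pairs of the same type would therefore give an element $g \ne 1$ of the stabilizer of this class. \qed

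\section{Derivations and paths}\label{S5}

We now classify pairs by the number of channel messages that are needed to produce them, and count the paths along which one pair can influence another.

\subsection{Levels}

A \emph{derivation} of $(e,\chi)$ is a chain that vanishes outside $B_e$ and has boundary $[\chi,e]$. The \emph{level} $\ell(e,\chi)$ is the least weight of a derivation, or $\infty$ if there is none. It depends only on the type. By the trimness lemma, $\ell(e,\chi)=0$ if and only if $\chi=0$. If $e$ leaves a terminal and $\chi \ne 0$, then the level is 1. If $e$ leaves a constraint, then
\begin{equation}\label{lev}
\ell(e,\chi) = \min_{h:\, h_e=\chi}\ \sum_{f \ne e} \ell(f,-h_f).
\end{equation}

We call a pair \emph{light} if its level is less than $3w$, and \emph{heavy} otherwise. By the uniqueness lemma, a light pair has just one derivation of least weight. We denote by $\nu(e,\chi)$ the number of vertices at which this derivation is nonzero.

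\result{Lemma}{light pairs}

(a) If $e$ enters a terminal and $\chi \ne 0$, then $(e,\chi)$ is heavy.

(b) If $(e,\chi)$ is light and $e$ leaves a constraint, then exactly one check for $(e,\chi)$ has no heavy input, namely the one in its least-weight derivation. For $\chi=0$ this is the zero check.

(c) If $(e,\chi)$ is light, then $\nu(e,\chi) \le 2M\ell(e,\chi)$.

\pf (a) Adding the check $-\chi$ at the terminal to a derivation of weight less than $3w$ would give a nonzero chain with zero boundary and weight at most $3w$.

(b) A check with no heavy input extends to a derivation of weight less than $6w$. By the uniqueness lemma, this is the least-weight derivation.

(c) Let $\ell = \ell(e,\chi) \ge 1$. In the least-weight derivation, every nonzero check has a nonzero component in the direction of $e$; otherwise the restriction of the derivation to a branch would contradict the uniqueness lemma. The nonzero checks therefore form a rooted tree. Its leaves are the $\ell$ terminals, by the trimness lemma, and each of its other vertices has one or two children. Its edges, together with $e$, thus fall into $2\ell-1$ runs, and there is one such edge for each vertex. \qed

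\subsection{Counting short paths}

A \emph{path} of length $r \ge 0$ from $(e,\chi)$ consists of pairs $(e,\chi) = (e_0,\chi_0), \ldots, (e_r,\chi_r)$ and, for each $s<r$, a check for $(e_s,\chi_s)$ that has $(e_{s+1},\chi_{s+1})$ as an input. The remaining inputs of these checks are the \emph{side inputs} of the path. The path is \emph{short} if the levels of its side inputs sum to less than $w$.

Suppose that $(e,\chi)$ is heavy and that the path is short. Then (\ref{lev}) gives
\begin{equation}\label{end}
\ell(e_s,\chi_s) > 2w \qquad \mbox{for } 0 \le s \le r.
\end{equation}
In particular, every $\chi_s$ is nonzero. Fewer than $w$ side inputs have a nonzero character, so the path consists of at most $w$ runs, and
\begin{equation}\label{len}
r < wM.
\end{equation}

\result{Theorem}{few short paths} There are at most $4wM^2$ short paths from a heavy pair.

\pf Let $(e,\chi)$ be heavy, and put $z = [\chi,e]$. The checks of a short path, together with least-weight derivations of its side inputs, form a chain of weight less than $w$ that vanishes outside $B_e$ and has boundary $z - [\chi_r,e_r]$. By the uniqueness lemma, a short path is therefore determined by its last pair. It suffices to show that at most $4wM$ short paths have a last pair of any given type.

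Fix one such path, with last pair $(e',\chi')$, and put $z' = [\chi',e']$. The short paths that end in this type have last pairs $(ge',\chi')$, where $g$ runs over some set $P \subseteq \Pi$ that contains 1. Let $c_g$ be the corresponding chains, so that $\partial c_g = z - gz'$.

\emph{Case 1: $z = \partial D$ for some chain $D$ of weight less than $4w$.} Put $D' = D - c_1$. The chains $D - c_g$ and $gD'$ have the same boundary $gz'$, and each has weight less than $5w$. Hence $D - c_g = gD'$.

There is a terminal at which $D$ is nonzero and $c_g$ is zero. For if $D$ is nonzero on the branch opposite to $B_e$, then the trimness lemma provides such a terminal in that branch. If not, then $D$ is a derivation of the heavy pair $(e,\chi)$, so its weight exceeds that of $c_g$.

At this terminal both $D$ and $gD'$ are nonzero. Thus $g$ carries one of the fewer than $5w$ nonzero terminals of $D'$ to one of the fewer than $4w$ nonzero terminals of $D$. Since $\Pi$ acts freely, $|P| \le 20w^2 \le wM$, by (\ref{wQ}).

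\emph{Case 2: there is no such chain.} We claim that any two elements $g,g' \in P$ commute. Choose a set $T$ of fewer than $3w$ symbols such that $c_1$, $c_g$ and $c_{g'}$ are $T$-chains. Then $c_g - gc_1$ is a $T$-chain of weight less than $2w$ with boundary $z - gz$, and similarly for $g'$. If $z$ is not a $T$-boundary, then the claim follows from the cyclic stabilizers theorem.

Otherwise $z = \partial D$ for a $T$-chain $D$, whose set $A$ of nonzero terminals has $|A| \ge 4w$. By the uniqueness lemma, $c_g - gc_1 = D - gD$. This chain is nonzero on $A \setminus gA$, so $|A \cap gA| > |A| - 2w \ge |A|/2$, and similarly for $g'$. Consider the graph that joins each terminal $x$ to $gx$ and to $g'x$. It has more than $|A|$ edges with both ends in $A$. But if $g$ and $g'$ did not commute, then they would freely generate a free group acting freely on the terminals, and this graph would be a forest. This proves the claim.

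It follows that $P$ lies in a cyclic group, say with generator $g_0$. By (\ref{len}), each $g \in P$ moves the tail of $e'$ by a distance less than $2wM$. So $P$ consists of powers $g_0^s$ with $|s| < 2wM$, and $|P| \le 4wM$. \qed

\section{Bounds on sum-product messages}\label{S6}

In this section we prove the main theorem. We first define and bound a majorant recursion on a lean realization. We then show that the majorant for $\RR^K$ controls the messages on $\RR$ itself.

\subsection{A majorant recursion}

We retain the assumptions of Section \ref{S4}, and fix $0<t<1$. Consider functions $y$ from types to $[0,1]$ such that $y(e,0)=1$, and $y(e,\chi)=t$ if $e$ leaves a terminal and $\chi \ne 0$. For an edge $e$ that leaves a constraint, define
$$ F_y(e,\chi) = \sum_{h:\, h_e=\chi}\ \prod_{f \ne e} y(f,-h_f), \qquad E_y(e) = \sum_{h \ne 0:\, h_e=0}\ \prod_{f \ne e} y(f,-h_f),$$
where $h$ runs over the checks at that constraint. For such $e$ and $\chi \ne 0$, let
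$$ (\Psi y)(e,\chi) = \min\Big\{1,\ \frac{F_y(e,\chi)}{1-E_y(e)}\Big\},$$
with the value 1 if $E_y(e) \ge 1$. On all other types, let $\Psi y$ agree with $y$. The map $\Psi$ is monotone. Let $y_0$ be the least function of the kind considered, and let $y_{s+1} = \Psi y_s$. Then $y_0 \le y_1 \le y_2 \le \cdots$.

\result{Theorem}{heavy pairs stay weak} Let $\theta = t^w$, and suppose that $M^7\theta \le 1$. Then $y_s(e,\chi) \le \theta$ for every heavy pair $(e,\chi)$ and every $s$.

\pf The function $y_0$ vanishes on heavy pairs. Suppose that $y = y_s$ is at most $\theta$ on heavy pairs; we prove the same for $\Psi y$, in three steps. By part (b) of the light pairs lemma and part (a) of the trimness lemma, $E_y(e) \le Q\theta$. Hence, whenever $e$ leaves a constraint and $\chi \ne 0$,
\begin{equation}\label{sub}
y(e,\chi) \le (\Psi y)(e,\chi) \le \frac{F_y(e,\chi)}{1-Q\theta}.
\end{equation}

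\emph{Step 1: every light pair satisfies}
\begin{equation}\label{light}
y(e,\chi) \le t^{\ell(e,\chi)} + 2Q\theta\,\nu(e,\chi).
\end{equation}
This is clear if $\chi=0$ or if $e$ leaves a terminal. Otherwise, (\ref{sub}) and $y \le 1$ give $y(e,\chi) \le F_y(e,\chi) + Q\theta$. In $F_y(e,\chi)$, the checks with a heavy input contribute at most $Q\theta$. The one remaining check has light inputs, whose levels sum to $\ell(e,\chi)$ and whose values of $\nu$ sum to $\nu(e,\chi)-1$. So (\ref{light}) follows by induction on $\nu$, using the following elementary fact: if $x_i,a_i \in [0,1]$, $b_i \ge 0$ and $x_i \le a_i+b_i$, then $\prod_i x_i \le \prod_i a_i + \sum_i b_i$.

\emph{Step 2: if the levels of a finite list of pairs sum to at least $w$, then the product of their values under $y$ is at most $M^2\theta$.} This is clear if one of the pairs is heavy. Otherwise some sublist has total level in $[w,4w)$, and we may drop the other factors. By (\ref{light}), the same elementary fact, and part (c) of the light pairs lemma, the product is at most $\theta + 16wQM\theta$. By (\ref{wQ}), this is at most $M^2\theta$.

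\emph{Step 3: expansion along short paths.} Let $(e,\chi)$ be heavy. We bound $(\Psi y)(e,\chi)$ by repeated use of (\ref{sub}), starting with the path of length 0. Suppose that a term corresponds to a short path, and is the product of the factors of its side inputs and the factor of its last pair. By (\ref{end}), the last pair has level greater than $2w$, so its edge leaves a constraint, and we may apply (\ref{sub}) to its factor. This produces one new term for each of at most $Q$ checks. By (\ref{lev}), each of these checks has an input of level greater than $w$; we choose one such input, and extend the path to it. If the extended path is still short, then we continue with that term, and otherwise we stop.

By (\ref{len}), no term undergoes more than $wM$ substitutions. A final term is determined by a short path and one more check, so there are at most $4wM^2Q \le M^3/5$ final terms. In a final term, the side inputs have total level at least $w$, and the last pair has level greater than $w$. Applying Step 2 to each of these two groups of factors, we obtain
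$$ (\Psi y)(e,\chi) \le (1-Q\theta)^{-wM}\cdot\frac{M^3}{5}\cdot(M^2\theta)^2.$$
Since $wMQ\theta \le M^2\theta/20 \le 1/2$, the first factor is at most 2. Therefore $(\Psi y)(e,\chi) \le M^7\theta^2 \le \theta$. \qed

\subsection{Domination of messages}

Now let $\RR$ be any cubic realization, let $K$ be a family such that $\RR^K$ is $10w$-lean, and let $y$ and $\Psi$ refer to $\RR^K$. The decoder operates on $\RR$, and we have no control over the probabilities that its messages give to the various cosets of $K_e^\perp$. We therefore bound the messages within each coset separately.

We say that a nonnegative function $\mu$ on $\V_e$ is \emph{dominated} by $y$ if
$$ \Big|\sum_{s \in K_e^\perp} \mu(x+s)\chi(s)\Big| \le y(e,\chi) \sum_{s \in K_e^\perp} \mu(x+s) \qquad \mbox{for all } x \in \V_e,\ \chi \in \hat\V_e/K_e.$$
This property is preserved by sums, positive multiples and translations, and by increasing $y$.

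\result{Lemma}{domination} If the incoming messages of an update on $\RR$ are dominated by $y$, then the outgoing message is dominated by $\Psi y$.

\pf Split the sum (\ref{sp}) according to the cosets of $\CC_i^K$ in $\CC_i$. It suffices to treat the part that comes from one coset $c + \CC_i^K$. This part is supported on $c_e + K_e^\perp$. After translation by $c_e$, it is the function (\ref{sp}) for the code $\CC_i^K$ and the incoming functions $s \mapsto \mu_f(c_f+s)$ on $K_f^\perp$.

If one of these functions is zero, then so is the part. Otherwise we normalize them, and their Fourier coefficients are then bounded in modulus by $y$. In (\ref{spf}), applied to $\CC_i^K$, the value at $\chi \ne 0$ has modulus at most $F_y(e,\chi)$, while the value at 0 is at least $1-E_y(e)$. Moreover, no Fourier coefficient of a nonnegative function exceeds its coefficient at 0 in modulus. Thus the part is dominated by $\Psi y$. \qed

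\subsection{The main theorem}

\result{Theorem}{extrinsic messages} Let $\RR$ be a linear or finite abelian group realization of size $M$ and uncontrollability $u$. Let $Z_0$ be a set of symbols, and let $w \ge 1$ and $1 \le j \le \lambda(\CC^\perp)$ be integers such that
$$ |Z_0| + 10w(u+j) \le d_j^\perp.$$
Then there is a set $Z \supseteq Z_0$ of at most $|Z_0| + 10w(u+j-1)$ symbols with the following property. For any $0<t<1$, if the channel messages outside $Z_0$ have bias at most $t$, then under every schedule, every extrinsic message outside $Z$ has bias at most $M^7t^w$.

\pf By Section \ref{size}, we may assume that $\RR$ is cubic. Take $K$ and $Z$ from the lean restriction theorem, with $b=10w$. Since $10w \le d_j^\perp \le n$, the realization $\RR^K$ satisfies the assumptions of Section \ref{S4}, with the same $N$ and $Q$. We may assume that $M^7t^w \le 1$, since a bias never exceeds 1.

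Uniform messages are dominated by $y_0$. So are the channel messages, because $K_k^\perp$ is trivial for $k \in Z$, while for $k \notin Z$ we have $K_k^\perp = \A_k$ and the bias is at most $t$. By the domination lemma and induction, every message produced by the schedule is dominated by some $y_s$.

Let $e$ be the edge that enters a terminal $k \notin Z$. Then domination says that $|m_e(\chi)| \le y_s(e,\chi)$. For $\chi \ne 0$ the pair $(e,\chi)$ is heavy, by part (a) of the light pairs lemma, so $y_s(e,\chi) \le t^w$. \qed

\noindent
\textbf{Remarks}. The set $Z$ depends only on $\RR$, $Z_0$, $w$ and $j$, and for $u=0$ and $j=1$ it is simply $Z_0$. The theorem holds for each received word separately, so it also applies to a realization that is chosen after the word has been received. Since the messages in $Z_0$ are unrestricted, these symbols may be clamped to guessed values. Finally, the proof covers damping by convex combinations of old and new messages, which preserves domination. \qed

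\section{Consequences for decoding}\label{S7}

In this section we translate the main theorem into bounds on error probability, apply them to standard families of codes, and discuss their tightness.

\subsection{Symmetric channels}

Let all symbol alphabets have size $q$. The $q$-ary symmetric channel replaces each symbol independently, with probability $\eps$, by a uniformly chosen different symbol. We assume that $0<\eps<1-1/q$. The symbol error probability of a decoder is averaged over the $n$ positions.

\result{Theorem}{size, uncontrollability and dual weights} Let a realization of size $M$ and uncontrollability $u$ be decoded by the sum-product algorithm, under any schedule, on the $q$-ary symmetric channel. Let $1 \le j \le \lambda(\CC^\perp)$.

(a) If $(100/\eps)(u+j)\ln M \le d_j^\perp$, then there is a fixed set of at most $(100/\eps)(u+j-1)\ln M$ positions outside which the decision always equals the received symbol.

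(b) If the symbol error probability is less than $\eps/2$, then $d_j^\perp < (200/\eps)(u+j)\ln M$.

\pf (a) Every channel message has bias $t = 1-\eps-\eps/(q-1)$, and $0 < t \le e^{-\eps}$. Let $w = 1+\lceil (8/\eps)\ln M\rceil$. Since $M \ge 12$, we have $w \le (10/\eps)\ln M$, so the main theorem applies with $Z_0$ empty. Outside $Z$, an extrinsic message has bias $\beta \le M^7t^w \le t/M$, so $q\beta<t$. By (\ref{inv}), the product of the channel and extrinsic messages at the received symbol exceeds their product at any other symbol by at least
$$ \frac{1}{q}\Big((1-\eps)(1-q\beta) - \frac{\eps}{q-1}(1+q\beta)\Big) \ge \frac{t-q\beta}{q} > 0.$$

(b) If the inequality fails, then (a) applies, and the exceptional set has at most $d_j^\perp/2 \le n/2$ positions. Each of the other decisions is wrong with probability $\eps$. \qed

In the following examples $\eps$ is fixed, and we call a realization \emph{useful} if some schedule achieves a symbol error probability less than $\eps/2$.

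\example{1}{random linear and Reed-Solomon codes} A random binary linear code of fixed rate strictly between 0 and 1 has $d^\perp = \Omega(n)$ with high probability. An $(n,k)$ Reed-Solomon code with $k<n$ has $d^\perp = k+1$, which is $\Omega(n)$ at any fixed positive rate. For these codes a useful controllable realization has size $e^{\Omega(n)}$, and a useful realization of polynomial size has $u = \Omega(n/\log n)$. \qed

\example{2}{Reed-Muller codes} Let $\CC = \mathrm{RM}(r,m)$ have length $n=2^m$ and rate bounded away from 0 and 1, so that $r = m/2+O(\sqrt m)$. Since $d^\perp = 2^{r+1}$, a useful controllable realization has size at least $\exp(n^{1/2-o(1)})$.

The higher weights give more. The projection of $\CC$ on any $2^s$ coordinates has dimension at least $\sum_{i \le r}\binom{s}{i}$ \cite{We91, KS05}. Hence $d_j^\perp > 2^s$ for $j = 1+\sum_{i>r}\binom{s}{i}$. Take $s = 2r - \lceil\sqrt m\ln m\rceil$, so that $s \le m$ for large $m$, and $2^s = n^{1-o(1)}$. By Hoeffding's inequality, $j \le 1+2^se^{-(\ln m)^2/2} = o(2^s/m)$. If $M$ is polynomial in $n$, then part (b) gives $u+j = \Omega(2^s/m)$. Thus a useful realization of polynomial size has $u \ge n^{1-o(1)}$. \qed

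\subsection{The Gaussian channel}

On the binary-input additive white Gaussian noise channel, the biases of the channel messages are not bounded away from 1. We may either put the most reliable symbols into $Z_0$, or let $t$ tend slowly to 1.

\result{Theorem}{Gaussian channel} Fix a positive noise variance. Consider a sequence of realizations of binary codes with $n \to \infty$, such that for some constant $\delta>0$ either

(a) $d^\perp \ge \delta n$ and $(u+1)\ln M = o(n)$; or

(b) $(u+1)\ln M \le d^\perp n^{-\delta}$.

\noindent
Then under any schedule, the bit error probability of sum-product decoding tends to that of uncoded transmission.

\pf We apply the main theorem with $j=1$.

In case (a), fix $0<\eta<\delta/4$, and choose $t<1$ so that a channel message has bias greater than $t$ with probability at most $\eta$. Let $Z_0$ be the set of positions where this happens. With probability tending to 1, $|Z_0| \le 2\eta n$. Put $\alpha = n/((u+1)\ln M)$, which tends to infinity, and $w = \lceil\sqrt\alpha\,\ln M\rceil$.

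In case (b), with probability tending to 1 all channel log-likelihood ratios are $O(\sqrt{\log n})$ in magnitude. So we may take $Z_0$ empty and $1-t = n^{-o(1)}$. Put $\eta=0$ and $w = \lceil n^{\delta/2}\ln M\rceil$.

In both cases $10w(u+1) = o(d^\perp)$, so the main theorem applies for large $n$, and $M^7t^w \to 0$. Thus outside a set of $2\eta n+o(n)$ positions, the extrinsic log-likelihood ratios tend to 0 uniformly. Such a message can change a decision only where the channel log-likelihood ratio is equally small, which happens in $o(n)$ positions on average. The expected fraction of changed decisions is therefore at most $2\eta+o(1)$, and in case (a) $\eta$ is arbitrarily small. \qed

\subsection{Tightness}

\example{3}{controllable realizations} Fix a binary symmetric channel and a positive rate below its capacity. With high probability, a random linear code of this rate has $d^\perp = \Omega(n)$ and vanishing error probability under optimal decoding. Its minimal trellis is controllable \cite{F14}, has size at most $6n2^n$, and is decoded exactly by the sum-product algorithm. This is a useful realization with $u=0$ and $\ln M = O(d^\perp)$. So for fixed $\eps$, the bound for controllable realizations is best possible up to the constant in the exponent. For these codes, cycles can improve on the trellis by at most a constant factor in the exponent, as long as the realization remains controllable. \qed

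\example{4}{the exceptional set} Start with the realization given by a full-rank binary parity-check matrix. For each of $u$ symbols, join its equality constraint to a new degree-2 equality constraint by two parallel edges. The result has uncontrollability $u$. If all channel log-likelihood ratios are positive, then all messages have nonnegative log-likelihood ratios, and a message that circulates on one of the new cycles gains at least the channel value on each turn. The extrinsic biases of these $u$ symbols thus tend to 1. So whenever the main theorem gives a bound less than 1, the set $Z$ must contain these symbols. For $j=1$ and $Z_0$ empty, the bound $|Z| \le 10wu$ cannot be improved by more than the factor $10w$. \qed

\section{Conclusion}

We have shown that for sum-product decoding on symmetric channels, a large dual distance must be paid for either in size or in dependent constraints, whatever graph and state variables are used. In particular, minimal linear realizations of polynomial size, which are the natural goal of a structure theory for cyclic graphs, cannot decode long random linear, Reed-Solomon or Reed-Muller codes of constant rate on a fixed symmetric channel. A small amount of uncontrollability does not change this.

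The results have definite limits. They concern the sum-product rule with uniform initial messages, and do not cover the max-sum rule or rules that rescale messages. They make no assertion about realizations in which $u$ is comparable to $n$ or larger. The constants have not been optimized, and are too large to say anything about short codes.

Two questions seem natural. For codes with linear dual distance, we do not know whether the bound $u = \Omega(n/\log n)$ for polynomial size can be raised to $\Omega(n)$. It would also be interesting to find a condition on the dual code that is both necessary and sufficient for the existence of a useful controllable realization of polynomial size.

\end{document}
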